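# Constrained Eigenvalue Densities with Infinitely Many Cuts: the Threshold $C^{1,1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex polynomial potential, the limiting eigenvalue density of an invariant ensemble confined to an interval has one cut, with soft or hard edges. We ask how much of this survives, for typical barriers, without convexity. Arbitrarily $C^1$-close to any convex polynomial of degree at least two, we construct a potential, locally $C^{1,\alpha}$ for all $\alpha<1$, such that on *every* interval the equilibrium measure either has full support or has infinitely many cuts. For each fixed $\alpha<1$ there is a $C^{1,\alpha}$ example that is stable under small $C^{1,\alpha}$ perturbations, for intervals meeting a given bounded set. The exponent is sharp. For a confining, locally $C^{1,1}$ potential, the measure is regular for almost every coupling constant and, when one barrier moves, for almost every value of the Robin constant.

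**Math Subject classification:** 60B20, 31A15, 35R35.

## 1 Introduction

An invariant random matrix ensemble has a density proportional to $\exp(-n\frac\beta2\operatorname{tr}Q(X))$. If all eigenvalues are required to lie in an interval $\Sigma$ with endpoints $\sigma<\tau$, their limiting distribution is the equilibrium measure of the pair $(Q,\Sigma)$. Dean and Majumdar [6] computed it for $Q(x)=x^2$. Bouali [3] treated all convex polynomials: the support is one interval, and the density vanishes like a square root at a soft edge and blows up like an inverse square root at a hard edge. He remarks that this extends to regular convex potentials, and weaker conditions giving one interval are known [1].

Without convexity, one may still hope for finitely many cuts, with the same edges, for most values of the parameters. Analytic potentials have finitely many cuts [7] and are generically regular [10]. Colombo and Figalli [5] proved that if $Q\in C^{2,\alpha}_{\rm loc}$, then $Q/t$ is regular on $\mathbb R$ for almost every $t>0$. Smooth data producing infinitely many gaps at a particular parameter value appear in the related problems of [11] and [8, Proposition 1.9].

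The question studied here is whether moving the barriers always removes such behaviour. We prove that in $C^{1,\alpha}$, $\alpha<1$, it does not. There are potentials for which, whatever the barriers,

$$\text{the support is all of }\Sigma,\quad\text{or it has infinitely many components.}\tag{D}$$

Thus the three phases of [3] with a soft edge disappear, and no multi-cut phase with finitely many cuts replaces them. It follows also that regular potentials are not dense in $C^{1,\alpha}_{\rm loc}$. In the other direction, we lower the hypothesis of [5] for almost everywhere regularity from $C^{2,\alpha}$ to $C^{1,1}$, and we allow a moving barrier. For finiteness of the number of cuts, semiconvexity is enough. On the Hölder scale the threshold is therefore exactly $C^{1,1}$.

The example is modelled on Whitney's counterexample to Sard's theorem [14], and its stability on Newhouse's persistent tangencies [12]. The new difficulty is that each gap acts on all the others. The positive result uses monotone families as in [4, 5, 10], with a Harnack and covering argument of the kind used in [8, 9].

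In Section 2 we recall some potential theory, then state and prove the two theorems. Section 3 draws the consequences for random matrices, and Section 4 gives examples. The Appendix contains three lemmas and the local construction.

## 2 Preliminary

A *potential* is a continuous $Q:\mathbb R\to\mathbb R$ with $Q(x)/\log|x|\to+\infty$ as $|x|\to\infty$. Let $\Sigma$ be a closed interval with more than one point, and write $U^\mu(z)=-\int\log|z-s|\,d\mu(s)$. The equilibrium measure $\mu=\mu_{Q,\Sigma}$ minimizes $\int(U^\mu+Q)\,d\mu$ among probability measures on $\Sigma$. Its support $S$ is compact, and a *gap* is a bounded component of $\mathbb R\setminus S$. With $C$ the Robin constant, put
$$u=U^\mu-C,\qquad V=u+\tfrac12Q .$$
The function $u$ is continuous on $\mathbb C$, and $\mu$ is characterized by $V\ge0$ on $\Sigma$ and $V=0$ on $S$ [13, Chapter I]. For mass $t$ we use the measure $t\mu_{Q/t,\Sigma}$ and the function $t\,u_{Q/t,\Sigma}$, which satisfy the same relations.

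We need three standard facts.

**(P1)** If $\Sigma_1\subset\Sigma_2$, $Q_1\ge Q_2$ on $\Sigma_1$, and the masses satisfy $t_1\ge t_2$, then $u_1\le u_2$ on $\mathbb C$. Indeed this holds on $S_1$, and the principle of domination [13, Theorem II.3.2] applies.

**(P2)** For the same interval and mass, (P1) gives $|u_1-u_2|\le\frac12\sup_\Sigma|Q_1-Q_2|$. By an affine change of variable, $C$ and $\mu$ (weakly) depend continuously on a compact $\Sigma$.

**(P3)** Let $E^*$ be the minimal energy and $h=\frac12Q-\log(1+|x|)$. The inequality $|x-y|\le(1+|x|)(1+|y|)$ gives $h\le E^*-\min h$ on $S$. So the supports are uniformly bounded when $E^*$ is bounded above and the functions $h$ have a common continuous minorant tending to infinity.

We also use the operator
$$\Lambda v(x)=\frac1\pi\,{\rm p.v.}\!\int\frac{v(x)-v(y)}{(x-y)^2}\,dy,$$
in the sense of distributions. It satisfies $\Lambda U^\mu=\pi\mu$. For $0<\alpha<1$ it maps $C^{1,\alpha}(\mathbb R)$ boundedly into $C^\alpha(\mathbb R)$.

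**Lemma 2.1.** *Let $W$ be $C^{1,1}$ near $[a,b]$ and let $m>0$. Put*
$$r(x)=m+\frac12\Big(\frac{a+b}2-x\Big)W'(x)+\frac1{2\pi}\int_a^b\frac{W'(x)-W'(s)}{x-s}\sqrt{(s-a)(b-s)}\,ds .$$
*The signed measure $\nu$ of mass $m$ and finite energy on $[a,b]$ for which $U^\nu+\frac12W$ is constant on $[a,b]$ has density $r(x)/\big(\pi\sqrt{(x-a)(b-x)}\big)$. Just to the right of $b$,*
$$(U^\nu+\tfrac12W)'(x)=-\frac{r(x)}{\sqrt{(x-a)(x-b)}} .$$
*Moreover $r(x)=r(b)+(b-x)p(x)$ with $p$ continuous. Symmetric statements hold at $a$.*

This is the classical solution of the airfoil equation. For polynomial $W$ it is computed in [3], and the general case follows by approximation. Here
$$p(x)=\frac12W'(x)+\frac1{2\pi}\int_a^b\frac{W'(x)-W'(s)}{x-s}\sqrt{\frac{s-a}{b-s}}\,ds,$$
which is continuous by dominated convergence.

If $Q\in C^{1,1}_{\rm loc}$ and $S$ has finitely many components, the lemma applies to each of them, with $W$ equal to $Q$ plus twice the logarithmic potential of the others. At a right endpoint $b$ interior to $\Sigma$, the condition $V\ge0$ forces $r(b)=0$. Then either $p(b)>0$ and the density vanishes like a square root, or $V(b+d)=o(d^{3/2})$. In the second case we call $b$ *degenerate*. Left endpoints are treated in the same way.

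We call $\mu$ *regular* if:

- $S$ is a finite union of intervals, and $V>0$ on $\Sigma\setminus S$;
- the density $\rho$ is continuous and positive in the interior of $S$;
- $\rho(x)/\sqrt{|x-b|}$ has a positive finite limit at each endpoint $b$ of $S$ interior to $\Sigma$.

**A.** Our first result is the example.

**Theorem 2.2.** *Let $Q_0$ be a convex polynomial of degree at least $2$, and let $0<\varepsilon\le1$.*

*(1) There is a potential $Q$, in $C^{1,\alpha}_{\rm loc}$ for every $\alpha<1$, with $|Q-Q_0|+|Q'-Q_0'|\le\varepsilon$ on $\mathbb R$, such that $\mu_{Q,\Sigma}$ satisfies (D) for every $\Sigma$. The second alternative of (D) holds whenever $\operatorname{supp}\mu_{Q_0,\Sigma}\ne\Sigma$, in particular whenever $\Sigma$ is unbounded.*

*(2) For each $\alpha\in(0,1)$ there is $Q\in C^{1,\alpha}_{\rm loc}$ with the same closeness to $Q_0$ and the following stronger property. For every $R$ there is $\delta>0$ such that the conclusions of (1) about supports hold for $Q+P$, for all $P$ with $\|P\|_{C^{1,\alpha}(\mathbb R)}\le\delta$ and all $\Sigma$ meeting $[-R,R]$.*

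**B.** To show that $\alpha=1$ is impossible, we consider two families.

- **(a) Moving barrier.** Fix $\tau\le+\infty$, let the barrier $\sigma<\tau$ vary, and take as parameter the Robin constant $t=C(\sigma)$.
- **(b) Varying coupling.** Fix $\Sigma$ and use the potential $Q/t$, $t>0$, or equivalently the mass $t$.

In (a), the function $C(\sigma)$ is continuous and nondecreasing by (P1)–(P3). It tends to $+\infty$ as $\sigma\to\tau$, because $C=\int(U^\mu+\frac12Q)\,d\mu$. We use $t$ because moving a barrier that does not touch the support changes nothing. Remark 2.4 gives a version in terms of $\sigma$.

We say that $Q$ is *locally semiconvex* if, on each bounded interval, $Q+Kx^2$ is convex for some $K$.

**Theorem 2.3.** *Let $Q$ be a potential, and consider either family.*

*(1) If $Q$ is locally semiconvex, the support has finitely many components for almost every $t$.*

*(2) If $Q\in C^{1,1}_{\rm loc}$, the measure is regular for almost every $t$. In family (a), for almost every $t$, the product $\sqrt{x-\sigma}\,\rho(x)$ has a positive finite limit as $x\downarrow\sigma$.*

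### Proof of Theorem 2.2

The Appendix provides an absolute constant $B$ and a function $F_*$, supported in $[-1,1]$, with $0\le F_*\le B+2$. For part (1) it is Hölder of every order less than one, and we put $\gamma=1$ and $P=0$. For part (2) it is in $C^\alpha$, and we put $\gamma=\alpha$. Below, $C^\gamma$ means Lipschitz when $\gamma=1$. A *comb* of height $A$, centre $\xi$ and radius $w$ is the function $AF_*((x-\xi)/w)$.

**Step 1: reduction to compact families.** Let $R\ge1$ be an integer. An interval meeting $[-R,R]$ either lies in $[-R-1,R+1]$ or contains a unit subinterval of it. By (P3) there is $R_1>R+1$ such that $S\subset(-R_1,R_1)$ for all such intervals and all potentials within uniform distance $2$ of $Q_0$.

Replacing $\Sigma$ by $\Sigma\cap[-R_1,R_1]$ changes neither the measure nor the truth of $S=\Sigma$. So it suffices to treat the compact families
$$\mathcal K_R=\{[\sigma,\tau]\subset[-R_1,R_1]:\ \sigma\le\tau,\ \ R-1\le\operatorname{dist}(0,[\sigma,\tau])\le R\}.$$
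Single points are included only for compactness.

**Step 2: the unperturbed densities.** By convexity, $\mu_{Q_0,\Sigma}$ is supported on an interval $[a,b]$ (see [3] or [13, Theorem IV.1.10]). Its density $\rho_\Sigma$ is given by Lemma 2.1 with $m=1$ and $W=Q_0$. The function $r=r_{a,b}(x)$ is a polynomial in $(a,b,x)$, and $r_{a,a}(a)=1$.

The endpoints $a,b$ depend continuously on a compact nondegenerate $\Sigma$. Indeed, along a sequence on which they converge, the formula gives a weak limit whose support is the limiting interval, and (P2) identifies this limit. Hence $\rho_\Sigma$ varies continuously in $C^1$ on compact subsets of $(a,b)$.

If $\rho_\Sigma$ is bounded, then $r(a)=r(b)=0$. In that case $V'$ tends to $0$ at both edges and $V$ is convex on each side, so $V\ge0$ on $\mathbb R$ and $\rho_\Sigma=\rho_{\mathbb R}$. Thus $\sup\rho_\Sigma\ge\max\rho_{\mathbb R}$ for every $\Sigma$. Fix $A>0$ with
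$$(B+1)A<\pi\max\rho_{\mathbb R},\qquad A\,\|(U^{F_*})'\|_\infty<\varepsilon .$$

Call $[\sigma,\tau]$ *crowded* if
$$r_{\sigma,\tau}(x)>(B+\tfrac14)A\sqrt{(x-\sigma)(\tau-x)}\qquad\text{for all }x\in[\sigma,\tau].$$
This is an open condition, and single points satisfy it. A nondegenerate crowded interval has $[a,b]=\Sigma$ and $\pi\rho_\Sigma>(B+\frac14)A$.

If $\Sigma$ is not crowded, then either $\rho_\Sigma$ tends to zero at an edge, or $\pi\rho_\Sigma\le(B+\frac14)A$ at an interior point. In both cases $\pi\rho_\Sigma$ takes the value $(B+\frac12)A$ in $(a,b)$. By compactness there is a finite set $X_R\subset\{|x|\ge R-1\}$ such that every non-crowded $\Sigma\in\mathcal K_R$ has a point $\xi\in X_R\cap(a,b)$ with
$$(B+\tfrac14)A<\pi\rho_\Sigma(\xi)<(B+\tfrac34)A.\tag{2.1}$$
The set $X=\bigcup_RX_R$ is locally finite.

**Step 3: the potential.** For $\xi\in X$ choose smooth cutoffs $0\le\chi_\xi\le1$, equal to $1$ near $\xi$, with pairwise disjoint supports contained in $(\xi-\frac12,\xi+\frac12)$. Let $F_\xi$ be the comb of height $A$, centre $\xi$ and radius $w_\xi$. Put
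$$Q=Q_0+\frac2\pi\sum_{\xi\in X}\chi_\xi U^{F_\xi}.$$
The derivative of $U^{F_\xi}$ is a multiple of the Hilbert transform of $F_\xi$, so $Q$ has the stated smoothness. By scaling,
$$\|(U^{F_\xi})'\|_\infty<\varepsilon,\qquad \|\chi_\xi U^{F_\xi}\|_\infty=O\big(w_\xi\log(1/w_\xi)\big).$$
So $Q$ is as close to $Q_0$ as required once each $w_\xi$ is small.

*Claim. For each $R$ there is $\delta_R\in(0,1]$ with the following property. If $w_\xi\le\delta_R$ for all $|\xi|\ge R-2$, and $\|P\|_{C^{1,\alpha}}\le\delta_R$, then $Q+P$ satisfies (D) on every nondegenerate $\Sigma\in\mathcal K_R$. If $\Sigma$ is not crowded, there are infinitely many gaps.*

Each $\xi$ is subject to only finitely many of these conditions, so the Claim proves the theorem.

**Step 4: the local problem.** Fix $R$, and let $\delta$ be a common bound for $\|P\|_{C^{1,\alpha}}$ and for the radii in the Claim. On each $\Sigma\in\mathcal K_R$ we have $Q+P=Q_0+2\phi$, where
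$$\phi=\frac P2+\frac1\pi\sum_{|\xi|\ge R-2}\chi_\xi U^{F_\xi}.$$
As $\delta\to0$,
$$\|\phi\|_\infty\to0,\qquad \Lambda\phi-\sum_{|\xi|\ge R-2}F_\xi\to0\ \text{ in $C^\gamma$ on bounded intervals.}\tag{2.2}$$
To see the second statement, write $\Lambda(\chi_\xi U^{F_\xi})=\pi F_\xi-\Lambda((1-\chi_\xi)U^{F_\xi})$ for the finitely many $\xi$ within distance $1$ of the interval. The last term is $O(\delta)$ in $C^1$ there. The remaining terms of the sum contribute $O(\delta\log(1/\delta))$ in $C^1$, and $\Lambda P=O(\delta)$ in $C^\alpha$.

Let $\mu,V$ belong to $(Q_0+2\phi,\Sigma)$, let $V_0$ belong to $(Q_0,\Sigma)$, and put $v=V-V_0$. By (P2), $\|v\|_\infty\le2\|\phi\|_\infty$. On any open interval $J\subset(a,b)$ we have $v=V\ge0$ and
$$\pi\mu=\Lambda v+f,\qquad f=\pi\rho_\Sigma-\Lambda\phi,\qquad\mu(\{v>0\}\cap J)=0.$$
In the language of the Appendix, $v$ solves the problem $(J,f)$.

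By compactness, it suffices to prove the Claim for $\Sigma$ near a given $\Sigma^*=[\sigma^*,\tau^*]\in\mathcal K_R$ and for small $\delta$.

**Step 5: $\Sigma^*$ is not crowded.** Take $\xi$ as in (2.1). Choose an interval $J$ centred at $\xi$ whose closure lies in $(a,b)$, contains no other point of $X$, and satisfies (2.1) throughout. For $\Sigma$ near $\Sigma^*$ and small $\delta$, (2.2) gives $f=e-F_\xi$ on $J$. Here $e$ is bounded in $C^\gamma$ and $(B+\frac14)A<e<(B+\frac34)A$. Proposition A.4 gives infinitely many gaps.

**Step 6: $\Sigma^*$ is crowded.** Nearby intervals are crowded too, so we only have to prove (D).

We first treat the barriers. For small $\ell$, the interval $\Sigma'=[\sigma^*-2\ell,\tau^*+2\ell]$ is crowded. Within distance $2\ell$ of $\sigma^*$ or $\tau^*$, its density $\rho_{\Sigma'}$ is at least a constant times $\ell^{-1/2}$. Fix $\ell$ so small that $\pi\rho_{\Sigma'}\ge(B+2)A+2$ there. For small $\delta$ the corresponding source $f$ is at least $1$. By Lemma A.3(2), the support of $\mu_{Q_0+2\phi,\Sigma'}$ contains the set $O$ of points at distance less than $\ell$ from $\sigma^*$ or $\tau^*$.

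For $\Sigma\subset\Sigma'$ and the potential $Q_0+2\phi$, the difference $g=u_{\Sigma'}-u_\Sigma$ is nonnegative by (P1). It vanishes on $O\cap\Sigma$, since there $0\le V_\Sigma\le V_{\Sigma'}=0$. Hence $\pi(\mu_{\Sigma'}-\mu_\Sigma)=\Lambda g\le0$ in the interior of $O\cap\Sigma$. So the support of $\mu_\Sigma$ contains $O\cap\Sigma$.

Now cover $\Sigma^*\setminus O$ by finitely many intervals $(\xi-\ell_\xi,\xi+\ell_\xi)$. We require that $[\xi-2\ell_\xi,\xi+2\ell_\xi]$ lie in $(\sigma^*,\tau^*)$ and contain no point of $X$ other than, possibly, $\xi$. Take $\Sigma$ near $\Sigma^*$ and $\delta$ small.

- If $\xi\notin X$, then $f\ge BA$, and Lemma A.3(2) puts the interval in the support.
- If $\xi\in X$, then $f=e-F_\xi$ with $e\ge(B+\frac14)A$ bounded in $C^\gamma$. By Proposition A.4, the interval lies in the support or contains infinitely many gaps.

This proves (D) and the Claim. ∎

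### Proof of Theorem 2.3

We restrict $\sigma$, or the mass, to a compact range. All supports, and in (a) all barriers $\sigma$, then lie in some $(-R,R)$. In (a) we discard the countably many $t$ whose preimage under $C$ is not a single point. We index the objects by $t$, and $c_0$ denotes positive constants.

For $t_1<t_2$, the function $g=u_{t_1}-u_{t_2}$ is nonnegative by (P1), and it is harmonic off $S_{t_1}\cup S_{t_2}$. In (a), $g(\infty)=t_2-t_1$. In (b), $g$ is at least $t_2-t_1$ times the Green function of $\mathbb C\setminus[-R,R]$ with pole at infinity. In both cases Harnack's inequality gives
$$g(x+iy)\ge c_0(t_2-t_1)\,y\qquad(|x|\le R,\ 0<y\le1).\tag{2.3}$$
Also $u_t$ is continuous in $t$, locally uniformly in the upper half-plane. This follows from Harnack's inequality in (a) and from (P2) in (b). So $\mu_t$ is weakly continuous.

**Step 1: the moving barrier.** This step concerns (a) only. Let $\mu,\mu'$ correspond to the barriers $\sigma,\sigma+d$, and let $g=u-u'$. Let $E$ be a compact set of positive capacity, with equilibrium distribution $\omega_E$ and Green function $G_E$ with pole at infinity. By Fubini's theorem,
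$$C(\sigma+d)-C(\sigma)=\int g\,d\omega_E+\int G_E\,d(\mu-\mu').\tag{2.4}$$
Take $E=S\cap[\sigma+d,\infty)$. Then $g=0$ on $E$, and $G_E=0$ $\mu$-almost everywhere on $E$. Also $G_E$ is bounded near $\sigma$, uniformly as $d\to0$, since $E$ increases. Therefore
$$C(\sigma+d)-C(\sigma)=O\big(\mu([\sigma,\sigma+d])\big).$$
By Lemma A.1, applied with $x(t)=\sigma(t)$, the set of $t$ for which $\mu([\sigma,\sigma+d])=o(d)$ is null. We discard it.

**Step 2: proof of (1).** Let $Q+Kx^2$ be convex on $[-R,R]$, and let $Z$ be the set of remaining $t$ with infinitely many gaps.

Each gap contains a point $y$ with $\int(y-s)^{-2}d\mu_t(s)\le K$. Otherwise $V_t$ would be strictly convex in the gap. Since it vanishes at both ends, it would be negative there, which is impossible.

For $t\in Z$ these points accumulate at some $x=x(t)\in S_t$. By Fatou's lemma,
$$q:=\int\frac{d\mu_t(s)}{(x-s)^2}<\infty .$$
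In particular $\mu_t([x-d,x+d])=o(d^2)$. So in (a) we have $x\neq\sigma(t)$, by Step 1.

Fix $t\in Z$. Let $t'\in Z$ satisfy $t'<t$ and $|x'-x|\le d$, where $x'=x(t')$. For small $d$ we have $x'\in\Sigma_t$, so $0\le V_t(x')\le V_{t'}(x')=0$. For $\theta\in\{t,t'\}$ put
$$D_\theta=u_\theta(x')-u_\theta(x'+id)=\frac12\int\log\Big(1+\frac{d^2}{(x'-s)^2}\Big)d\mu_\theta(s)\ge0 .$$
Since $u_t(x')=u_{t'}(x')$, inequality (2.3) gives
$$c_0(t-t')\,d\le D_t-D_{t'}.\tag{2.5}$$
By Lemma A.2, $D_t\le(\frac q2+o(1))d^2$. Hence $t-t'=O(d)$, and so $\mu_{t'}\to\mu_t$ weakly as $d\to0$.

For fixed $\eta>0$ and $d^2\le\eta$ we have $\log(1+d^2/y^2)\ge d^2/(y^2+\eta)$. Letting first $d\to0$ and then $\eta\to0$, we obtain $D_{t'}\ge(\frac q2-o(1))d^2$, uniformly in the choice of $t'$. Now (2.5) gives $t-t'=o(d)$. By Lemma A.1, $Z$ is null.

**Step 3: proof of (2).** We discard $Z$, so that Lemma 2.1 describes the measure. In (a), Step 1 forces $\sigma\in S$ and $r(\sigma)>0$. This is the assertion at the barrier.

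Let $Y=[y_1,y_2]$ range over the countably many intervals whose endpoints are rational or are fixed endpoints of $\Sigma$.

Suppose $Y$ is interior to both $S_{t_1}$ and $S_{t_2}$, with $t_1<t_2$. Then $g=0$ on $Y$, and (2.3) gives $\pi(\rho_{t_2}-\rho_{t_1})=\partial_yg>0$ there. So among the $t$ for which $Y$ is interior to $S_t$, at most one has a zero of $\rho_t$ in $Y$.

Suppose instead that $Y\subset\Sigma_t\setminus S_t$ for both parameters. Then $g>0$ on $Y$ by the minimum principle, so $V_{t_1}>V_{t_2}\ge0$ there. Among such $t$, at most one has a zero of $V_t$ in $Y$.

It remains to exclude degenerate edges. Let $Z_Y$ be the set of $t$ for which $Y\subset\Sigma_t\setminus S_t$ and the last point $b(t)$ of $S_t$ to the left of $Y$ exists and is degenerate. Let $t<t'$ belong to $Z_Y$, with $b=b(t)$ and $|b(t')-b|\le d$ for small $d$. The function $g=u_t-u_{t'}$ is positive and harmonic in
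$$\mathbb C\setminus\big((-\infty,b+d]\cup[y_2,\infty)\big).$$
The map $z\mapsto\sqrt{(z-b-d)/(y_2-z)}$ sends this domain onto a half-plane. Harnack's inequality there, together with (2.3), gives
$$c_0(t'-t)\sqrt d\le g(b+2d)\le V_t(b+2d)=o(d^{3/2}).$$
By Lemma A.1, $Z_Y$ is null. The same argument applies to left endpoints. ∎

**Remark 2.4.** Taking $E=[\sigma+d,R]$ in (2.4) gives
$$C(\sigma+d)-C(\sigma)\ge c_0\sqrt d\;\mu([\sigma,\sigma+d/2]).$$
A continuous monotone function has derivative zero almost everywhere on the preimage of a null set. Hence, for Lebesgue almost every $\sigma$, either the conclusions of Theorem 2.3 hold, or $\mu([\sigma,\sigma+d])=o(\sqrt d)$ and the barrier is not a hard edge.

## 3 Constrained eigenvalues density

Let $\beta>0$. Conditioned to lie in $\Sigma$, the eigenvalues have a joint density on $\Sigma^n$ proportional to
$$e^{-n\frac\beta2\sum_iQ(\lambda_i)}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .$$
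For $\beta=1,2,4$ these are the orthogonal, unitary and symplectic ensembles. For every potential, the mean empirical measure converges weakly to $\mu_{Q,\Sigma}$ [2, Theorem 1.1]. So Theorems 2.2 and 2.3 describe the limiting eigenvalue distribution for all $\beta$.

They also determine when regularity, the usual hypothesis in the study of these ensembles, holds on a dense set. Following [5], say that $Q_n\to Q$ in a local Hölder class if the convergence holds in the norm of that class on every bounded interval, and $Q_n(x)/\log|x|\to\infty$ uniformly in $n$.

**Theorem 3.1.** *Take $\Sigma=\mathbb R$. The potentials with a regular equilibrium measure are dense among the potentials in $C^{1,1}_{\rm loc}$, and among those in $C^2_{\rm loc}$. For every $\alpha\in(0,1)$, the potentials in $C^{1,\alpha}_{\rm loc}$ with infinitely many cuts have nonempty interior.*

**Proof.** For density, use Theorem 2.3(2) to choose $t_n\to1$ such that $Q/t_n$ has a regular measure.

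For the second assertion, let $Q$ be as in Theorem 2.2(2), and let $Q_n\to Q$. By (P3) all supports lie in some $(-R,R)$. Let $\chi$ be a smooth cutoff equal to $1$ on $[-R,R]$. Then $P_n=\chi\,(Q_n-Q)\to0$ in $C^{1,\alpha}(\mathbb R)$, and $\mu_{Q_n,\mathbb R}=\mu_{Q+P_n,[-R,R]}$. Its support is not all of $[-R,R]$. By (D), it has infinitely many components for large $n$. ∎

## 4 Examples

*Example 1.* Let $Q_0(x)=x^2$. On every half-line, and on $[-\tau,\tau]$ for $\tau>\sqrt2$, the Gaussian density has a soft edge [3, 6]. A single potential $Q$, as close to $x^2$ in $C^1$ as we wish, has infinitely many cuts on all these intervals. This includes the ensemble conditioned to be positive definite. If $Q$ is taken from Theorem 2.2(2), then by Theorem 3.1 the potential $Q/t$ has infinitely many cuts on $\mathbb R$ for every $t$ near $1$.

*Example 2.* Let $(x_j)$ be dense in $[-1,1]$, and put
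$$Q(x)=x^4-10x^2+\sum_{j\ge1}2^{-j}|x-x_j| .$$
This potential is not convex, and it has a dense set of corners in $[-1,1]$. It is locally semiconvex, so it has finitely many cuts for almost every parameter in both families.

## Appendix

**Lemma A.1.** *Let $Z\subset\mathbb R$ and $x:Z\to[-R,R]$. Suppose that for each $t\in Z$,*
$$\sup\{t-t':\ t'\in Z,\ |x(t')-x(t)|\le d\}=o(d)\qquad(d\to0).$$
*Then $Z$ is null. The same holds with $t'-t$ in place of $t-t'$.*

**Proof.** Fix $\eta>0$. Let $Z_n$ be the set of $t$ for which the supremum is at most $\eta d$ for all $d\le1/n$. The points of $Z_n$ that $x$ sends into a given interval of length $1/n$ form a set of diameter at most $\eta/n$. So $Z_n$ has outer measure at most $(2R+1)\eta$. The sets $Z_n$ increase to $Z$, and $\eta$ is arbitrary. ∎

**Lemma A.2.** *Let $Q+Kx^2$ be convex near $x\in S$, with $K\ge0$, and suppose $q=\int(x-s)^{-2}d\mu(s)<\infty$. Then*
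$$u(x')-u(x'+id)\le\big(\tfrac q2+o(1)\big)d^2\qquad(d\to0),$$
*uniformly over $x'\in\Sigma$ with $V(x')=0$ and $|x'-x|\le d$.*

**Proof.** Take $x=0$, and put $\Pi(z)=u(0)+\operatorname{Re}\big(z\int s^{-1}d\mu+\frac q2z^2\big)$. Then $u(z)-\Pi(z)=\int\Gamma(z/s)\,d\mu(s)$, where $\Gamma(\zeta)=-\log|1-\zeta|-\operatorname{Re}(\zeta+\frac12\zeta^2)$. We have
$$|\Gamma(z/s)|\le O\big(\min(|z/s|^2,|z/s|^3)\big)+\log^+\frac{|s|}{2|z-s|}.$$
The first term contributes $o(|z|^2)$ by dominated convergence. The second vanishes unless $|s|<2|z|$. It is bounded when $z=x'+id$, and its integral over real $z$ equals $|s|$. Since $\mu([-3d,3d])=o(d^2)$, we obtain
$$(u-\Pi)(x'+id)=o(d^2),\qquad\int_{-d}^d|u-\Pi|\,dz=o(d^3).$$

On the real line put $\omega=-\frac12Q-\Pi$. Then $\omega(0)=0$ and $\omega''\le K$. Also $\omega\le u-\Pi$ on $\Sigma$, with equality at $x'$. For $0\le\theta\le1$ it follows that
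$$(1-\theta)\,\omega(x')\le|u-\Pi|\big((1-\theta)x'\big)+\tfrac K2\theta x'^2 .$$
Average over $0<\theta<\eta$, let $x'\to0$, and then let $\eta\to0$. This gives $(u-\Pi)(x')\le o(x'^2)$. Finally, $\Pi(x')-\Pi(x'+id)=\frac q2d^2$. ∎

**The local problem.** Let $J$ be a bounded open interval, and let $f$ be continuous on $J$. A bounded continuous function $v$ on $\mathbb R$ *solves $(J,f)$* if $v\ge0$ on $J$ and $\lambda=\Lambda v+f$ is a positive measure on $J$ that does not charge $\{v>0\}$.

Fix a smooth function $0\le\psi\le1$ with $\psi=1$ on $[-1,1]$ and $\psi=0$ outside $(-2,2)$. From the definition of $\Lambda$,
$$\Lambda\psi\ge1/\pi\ \text{ on }[-1,1],\qquad|\Lambda\psi(x)|\le6/x^2\ \text{ for }|x|\ge4 .$$
Put $\kappa=\|\Lambda\psi\|_\infty$ and $B=10\kappa+1$.

**Lemma A.3.** *Let $v$ solve $(J,f)$.*

*(1) Let $\Psi\ge0$ be smooth and constant outside a compact set. Suppose $\Psi\ge v$ off $J$ and $\Lambda\Psi+f>0$ on $J$. Then $v\le\Psi$, and the interior of $J\cap\{\Psi=0\}$ lies in $\operatorname{supp}\lambda$.*

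*(2) Suppose $J=(\xi-2\ell,\xi+2\ell)$, $f\ge f_0>0$ and $\|v\|_\infty<f_0\ell/\kappa$. Then $v=0$ on $(\xi-\ell,\xi+\ell)$, and this interval lies in $\operatorname{supp}\lambda$.*

**Proof.** On $\Omega=J\cap\{v>0\}$ we have $\Lambda(v-\Psi)<0$, and off $\Omega$ we have $v-\Psi\le0$. If $v-\Psi$ were positive somewhere, a fine mollification of it would attain a positive maximum well inside $\Omega$. There its image under $\Lambda$ would be both positive and negative, a contradiction.

On an open subset of $J$ where $\Psi=0$, the nonpositive function $v-\Psi$ vanishes. So $\Lambda(v-\Psi)\ge0$ there, and $\lambda\ge\Lambda\Psi+f>0$.

For (2), take $\Psi=\|v\|_\infty\big(1-\psi((x-\xi)/\ell)\big)$. ∎

**Construction of the comb.** Let $N_k\ge N_*$ be integers, where $N_*$ is a large absolute constant, and put $L_k=\log N_k$. Starting from $w_0=w$ and $A_0=A$, define
$$s_k=\frac{w_k}{2N_k},\qquad w_{k+1}=\frac{s_k}{L_k},\qquad\text{and require}\qquad\frac{L_k}{N_k}\le\frac{A_{k+1}}{A_k}\le\frac1{L_k}.$$
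In particular $A_{k+1}/w_{k+1}\ge2L_k^2A_k/w_k$. We use two choices.

- For Theorem 2.2(1), take $N_k=N_*+k$ and $A_{k+1}/A_k=L_k/N_k$.
- For Theorem 2.2(2), take $N_k=N$, large in terms of $\alpha$, and $A_k=A(w_k/w)^\alpha$.

A *cell* of generation $k$ is an interval $I=[\xi_I-4w_k,\xi_I+4w_k]$. The root is the cell of generation $0$ centred at $\xi$. A cell $I$ of generation $k$ has children $I_j$, $|j|\le N_k$, with
$$\text{centres }\ \xi_I+js_k\qquad\text{and depths }\ d_{I_j}=(B+j/N_k)A_k .$$
The children are disjoint and lie in $|x-\xi_I|\le w_k$. The root has depth $0$. Define
$$F(x)=\sum_k\ \sum_{I\text{ of generation }k}d_I\,\psi\Big(\frac{x-\xi_I}{w_k}\Big).$$
Then $F=AF_*((x-\xi)/w)$ for a fixed function $F_*$.

Generation $k+1$ contributes a function of size $O(A_k)$ with Lipschitz constant $O(A_k/w_{k+1})$. In the first choice, $\sum_kA_kw_{k+1}^{-\alpha}<\infty$ for every $\alpha<1$ by the ratio test, so $F\in C^\alpha$ for every $\alpha<1$. In the second choice, $\sum_k\min(A_k,A_kh/w_{k+1})=O(h^\alpha)$, so $F\in C^\alpha$.

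Let $D_I$ be the sum of the depths of $I$ and its ancestors. Call the sets $|x-\xi_{I_j}|\le2w_{k+1}$ the *teeth* of $I$. For $I$ of generation $k$:

- **(F1)** $F\le D_I$ on $I$ outside its teeth.
- **(F2)** $F\le D_{I_j}+2(B+1)A_{k+1}\le D_I+(B+2)A_k$ on $I_j$.
- **(F3)** $F\ge D_I+(B+1)A_k$ at the centre of the last child of $I$.

**Proposition A.4.** *Let $J=(\xi-2\ell,\xi+2\ell)$. Let $e\ge(B+\frac14)A$ on $J$, with $C^\gamma$ seminorm at most $M_1$. Let $v$ solve $(J,e-F)$, with $\|v\|_\infty\le A\ell/(8B)$. Suppose $w$ is small enough in terms of $A$, $\ell$, $M_1$ and the sequences above.*

*Then $(\xi-\ell,\xi+\ell)$ either lies in $\operatorname{supp}\lambda$ or contains infinitely many gaps of $\operatorname{supp}\lambda$. If moreover $e<(B+\frac34)A$, the second case occurs.*

**Proof.** In both choices $(2s_k)^\gamma=O(w^\gamma A_{k+1}/A)$, uniformly in $k$. So for small $w$ we have $8w\le\ell$ and, for all $k$,
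$$|e(x)-e(y)|\le A_{k+1}/10\qquad\text{whenever }|x-y|\le2s_k.\tag{A.1}$$
From here on, the constants in $O(\cdot)$ are absolute.

*Step 1: a barrier.* For a cell $I$ of generation $k$, put
$$\Psi_I(x)=20A_kw_{k+1}\sum_j\psi\Big(\frac{x-\xi_{I_j}}{2w_{k+1}}\Big).$$
This function vanishes outside the children of $I$. In $\Lambda\Psi_I(x)$, the term with the nearest centre is at least $10A_k/\pi$ on a tooth, and at least $-10\kappa A_k$ everywhere. The other terms sum to $O(A_k/L_k^2)$. By (F1) and (F2),
$$\Lambda\Psi_I+BA_k-(F-D_I)\ge A_k/2\quad\text{on }I.\tag{A.2}$$
For the root, this holds on all of $\mathbb R$.

*Step 2: good cells.* Call a cell $I$ *isolated* if $v$ vanishes just outside it, on both sides. For such a cell define, for $x\in I$,
$$T_I(x)=\frac1\pi\int_{\mathbb R\setminus I}\frac{v(y)\,dy}{(x-y)^2},\qquad H_I=e-T_I-D_I .$$
Then $v\mathbf 1_I$ solves the problem on the interior of $I$ with source $H_I-(F-D_I)$, and with the same measure $\lambda$.

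Call $I$ *empty* if $v=0$ on $I$. In an empty isolated cell the source is the density of $\lambda$, so it is nonnegative. By (F3),
$$\max_IH_I\ge(B+1)A_k\qquad\text{if $I$ is isolated and empty.}\tag{A.3}$$
Call an isolated cell of generation $k$ *good* if
$$H_I\ge BA_k\quad\text{and}\quad|T_I'|\le A_k/w_k\qquad\text{on }I.$$
If $I$ is good, then (A.2) and Lemma A.3(1) give $v\le\Psi_I$ on $I$. So its children are isolated, and the part of $I$ outside the children lies in $\operatorname{supp}\lambda$.

*Step 3: the root is good.* Put $M=A\ell/(8B)$, and apply Lemma A.3(1) with
$$\Psi=M\big(1-\psi((x-\xi)/\ell)\big)+\Psi_{\rm root}.$$
This is allowed by (A.2), since $\kappa M/\ell<A/2$. It shows that $v=0$ on $(\xi-\ell,\xi+\ell)$ outside the root, and that this set lies in $\operatorname{supp}\lambda$.

On the root we then have $|T|\le2M/\ell\le A/4$ and $|T'|\le3M/\ell^2\le A/w$. So the root is good. If $e<(B+\frac34)A$, then $H<(B+1)A$ on the root, and by (A.3) the root is not empty.

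*Step 4: levels of the children.* Let $I$ be good, of generation $k$. Write $N,L,s$ for $N_k,L_k,s_k$, and $A',w'$ for $A_{k+1},w_{k+1}$. On $I_j$ put $h=H_I-d_{I_j}$. Then
$$H_{I_j}=h-(T_{I_j}-T_I),\qquad T_{I_j}-T_I=\frac1\pi\sum_{l\ne j}\int_{I_l}\frac{v(y)\,dy}{(x-y)^2}\ge0 .$$
Two points in equal or adjacent children are at most $2s$ apart. By (A.1) and the bound on $T_I'$, the values of $h$ at two such points differ by at most
$$A'/10+2A_k/N\le A'/4.\tag{A.4}$$
By (A.3), each empty child contains a point where $h\ge(B+1)A'$. Therefore $h\ge(B+\frac34)A'$ on each empty child and on its neighbours.

If $I$ itself is empty, then $T_{I_j}=T_I$ for all $j$. So *all children of an empty good cell are empty and good*.

*Step 5: a nonempty good cell has a nonempty good child.* Let $I_i$ be the first nonempty child of $I$. Then
$$h\ge(B+\tfrac34)A'\quad\text{on }I_i .$$
For $i>-N$ this follows from Step 4. For $i=-N$ it holds because $h\ge BA_k-(B-1)A_k\ge LA'$.

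Put
$$\theta_j=\max_{I_j}(T_{I_j}-T_I),\qquad K_j=(B+2)(1+|j-i|)A'+\theta_j .$$
By (A.4) and (F2), the source of $v\mathbf 1_{I_j}$ is greater than $-K_j$. Lemma A.3(1), with $\Psi=4\pi K_jw'\psi((x-\xi_{I_j})/4w')$, gives $v\le4\pi K_jw'$ on $I_j$.

The children have length $8w'$, and the distance between $I_j$ and $I_l$ is at least $|l-j|s/2$. Since $w'=s/L$, we obtain
$$\theta_j\le\frac{128}{L^2}\sum_{l\ne j}\frac{K_l}{(l-j)^2}.$$
Let $K^*=\max_jK_j/(1+|j-i|)$. We have $1+|l-i|\le(1+|j-i|)(1+|l-j|)$ and
$$\sum_{0<|n|\le2N}\frac{1+|n|}{n^2}=O(L).$$
Hence $\theta_j\le O(1/L)\,K^*(1+|j-i|)$, and so $K^*\le(B+2)A'+O(1/L)K^*$. As $N_*$ is large, this gives $K^*\le2(B+2)A'$ and then $\theta_i\le A'/4$.

It follows that $H_{I_i}\ge BA'$. Moreover, on $I_i$,
$$|T_{I_i}'|\le\frac{A_k}{w_k}+\frac{4\theta_i}s\le\Big(\frac1{2L^2}+\frac1L\Big)\frac{A'}{w'}\le\frac{A'}{w'} .$$
So $I_i$ is good.

*Step 6: conclusion.* If the root is empty, all cells are good by Step 4. By Step 2, the support then contains every point of the root that lies outside the cells of some generation. These points are dense in the root, so $(\xi-\ell,\xi+\ell)\subset\operatorname{supp}\lambda$.

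If the root is not empty, Step 5 gives a nested sequence of nonempty good cells. Each has its endpoints in $\operatorname{supp}\lambda$ and contains a point where $v>0$, so each contains a whole gap. Their lengths tend to zero, so there are infinitely many gaps. ∎

## References

[1] D. Benko, S. B. Damelin, P. D. Dragnev, On the support of the equilibrium measure for arcs of the unit circle and for real intervals, *Electron. Trans. Numer. Anal.* 25 (2006), 27–40.

[2] G. Borot, A. Guionnet, Asymptotic expansion of $\beta$ matrix models in the one-cut regime, *Comm. Math. Phys.* 317 (2013), 447–483.

[3] M. Bouali, Constrained eigenvalues density of invariant random matrices ensembles, arXiv:1509.03745.

[4] V. S. Buyarov, E. A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, *Sb. Math.* 190 (1999), 791–802.

[5] G. Colombo, A. Figalli, Generic regularity of equilibrium measures for the logarithmic potential with external fields, arXiv:2412.15825.

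[6] D. S. Dean, S. N. Majumdar, Extreme value statistics of eigenvalues of Gaussian random matrices, *Phys. Rev. E* 77 (2008), 041108.

[7] P. Deift, T. Kriecherbauer, K. T-R McLaughlin, New results on the equilibrium measure for logarithmic potentials in the presence of an external field, *J. Approx. Theory* 95 (1998), 388–475.

[8] X. Fernández-Real, X. Ros-Oton, Free boundary regularity for almost every solution to the Signorini problem, arXiv:1912.02438.

[9] A. Figalli, X. Ros-Oton, J. Serra, Generic regularity of free boundaries for the obstacle problem, arXiv:1912.00714.

[10] A. B. J. Kuijlaars, K. T-R McLaughlin, Generic behavior of the density of states in random matrix theory and equilibrium problems in the presence of real analytic external fields, *Comm. Pure Appl. Math.* 53 (2000), 736–785.

[11] A. B. J. Kuijlaars, K. T-R McLaughlin, Long time behavior of the continuum limit of the Toda lattice, and the generation of infinitely many gaps from $C^\infty$ initial data, *Comm. Math. Phys.* 221 (2001), 305–333.

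[12] S. Newhouse, Nondensity of Axiom A(a) on $S^2$, *Proc. Sympos. Pure Math.* 14 (1970), 191–202.

[13] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[14] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935), 514–517.
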